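# The Inviscid Limit of the Shape Gradient for Time-dependent Navier–Stokes Flow around a Circular Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the shape gradient of a tracking functional for the time-dependent Navier–Stokes equations tends to the shape gradient for the Euler equations as the viscosity $\alpha$ vanishes. We consider flows circulating around a circular body, for which the state and the cost always converge. The gradients converge for all smooth data and all analytic area-preserving deformations if and only if the inviscid slip speed on the body is a monotone function of time. If the slip ever decelerates, then for generic smooth data independent of $\alpha$, the derivative in a fixed analytic direction exceeds $\exp(c/\sqrt\alpha)$ along a sequence of viscosities. This order of growth is optimal. Convergence still holds for deformations with a sufficiently large radius of analyticity, for which we give an explicit bound.

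**Keywords.** shape gradient; Piola material derivative; vanishing viscosity; boundary layer; Rayleigh equation.

**AMS subject classifications.** 35Q30, 49Q12, 76D10, 76E05.

## 1 Introduction

Bodies intended for high Reynolds number flow are often designed with an inviscid model. This practice presumes that the Euler equations predict the flow, and also its response to a change of shape.

Gao, Ma and Zhuang [7] showed that the density of the shape gradient of $\frac12\int_0^T\!\int_\Omega|\mathbf y-\mathbf y_d|^2$ for two-dimensional Navier–Stokes flow is
$$
\tfrac12|\mathbf y-\mathbf y_d|^2+\alpha(\mathrm D\mathbf y\,\mathbf n)\cdot(\mathrm D\mathbf v\,\mathbf n), \tag{1.1}
$$
where $\mathbf v$ is the adjoint state. They used it to recover a circular body from a circulating flow. The computation succeeded for $\alpha=0.1$ and $0.01$ and deteriorated for $\alpha=0.001$. Both normal derivatives in (1.1) are formally of size $\alpha^{-1/2}$. It is therefore natural to ask whether (1.1) has a limit in this geometry, and whether the limit is the Euler gradient.

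Later analysis of unsteady shape design has treated non-Newtonian fluids [19] and long time horizons [18, 11], at fixed viscosity. Inviscid and viscous adjoint systems are derived in [9]. We know of no earlier theorem on the inviscid limit of (1.1).

Much more is known about the state. It converges for circular flows [15], for analytic data on short time intervals [17, 1], and for Gevrey perturbations of concave layers [8]. Semigroup bounds around steady layers are proved in [13]. Grenier's method [12] derives instability from an unstable Rayleigh mode by inserting that mode in viscosity-dependent data. In our problem the data are fixed, and the perturbation is a deformation which does not depend on time. We have to prove that it excites the instability at all. For roughness interacting with sound, this receptivity problem was studied by matched asymptotics in [10, 16]. A related difficulty on the torus is treated in [14].

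In section 2 we state the problem and prove that the boundary layer is unstable whenever the slip decelerates. This also proves a spectral claim which was assumed, on numerical evidence, in [3].

In section 3 we use the Piola material derivative to remove the singular part of the shape derivative, and we prove the convergence result, Theorem 3.1.

In section 4 we construct an exponentially growing adjoint state and prove the divergence result, Theorem 4.1. Corollary 4.1 combines the two theorems.

## 2 Preliminaries and statement of the problem

### 2.1 Statement of the problem

Let $D$ be the disc of radius $R>1$, $S$ the concentric closed unit disc, $\Omega=D\setminus S$ and $Q=\Omega\times(0,T)$, with $T>0$ arbitrary. We use polar coordinates and the variable $x=\log r\in I=(0,\ell)$, where $\ell=\log R$. A prime on a scalar function denotes its derivative in the space variable.

Fix a smooth real function $g$ on $[0,T]$ vanishing to infinite order at $0$. Let $\mathcal F_g$ be the set of real $F\in C^\infty([0,T]\times\bar I)$ which vanish to infinite order at $t=0$ and satisfy $F(t,0)=\dot g(t)$. With the $C^\infty$ topology it is a complete metric space. We put
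$$
\mathcal F_{g,M}=\{F\in\mathcal F_g:\|F\|_{C^3}<M\}.
$$
Starting from rest, the force $\mathbf f=rF\mathbf e_\theta$ drives the Euler flow
$$
\mathbf y^0=r\sigma^0\mathbf e_\theta,\qquad \sigma^0(t,x)=\int_0^tF(t',x)\,dt',
$$
whose **slip speed** on $\partial S$ is $g$. On the artificial boundary $\partial D$ we prescribe the velocity of this flow. The target is any $\mathbf y_d\in C^\infty(\bar Q)^2$. We extend $\mathbf f$ and $\mathbf y_d$ smoothly across $\partial S$. None of these data depends on $\alpha$.

Let $h(\theta)$ be smooth with mean zero, so that $\Omega_s=\{1+sh(\theta)<r<R\}$ has the area of $\Omega$ to first order. For $0<\alpha\le1$ the state $\mathbf y_s^\alpha$ solves
$$
\begin{cases}
\partial_t\mathbf y-\alpha\Delta\mathbf y+\mathrm D\mathbf y\,\mathbf y+\nabla p=\mathbf f,\quad \operatorname{div}\mathbf y=0&\text{in }\Omega_s\times(0,T),\\
\mathbf y=0\text{ on the body},\quad \mathbf y=\mathbf y^0\text{ on }\partial D,\quad \mathbf y(0)=0.
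\end{cases} \tag{2.1}
$$
For $\alpha=0$ the boundary conditions are replaced by $\mathbf y\cdot\mathbf n=0$. Both problems are globally well posed [20, 6]. We set
$$
J^\alpha(\Omega_s)=\frac12\int_0^T\!\!\int_{\Omega_s}|\mathbf y_s^\alpha-\mathbf y_d|^2,\qquad
dJ^\alpha(h)=\frac{d}{ds}J^\alpha(\Omega_s)\Big|_{s=0}.
$$
Our question is whether $dJ^\alpha(h)\to dJ^0(h)$ as $\alpha\to0$.

Extending $dJ^\alpha$ by complex linearity, we write $G_m^\alpha=dJ^\alpha(e^{im\theta})$. Since $G_{-m}^\alpha=\overline{G_m^\alpha}$, we always take $m\ge1$. For $\rho>0$, let $\mathcal A_\rho$ be the Banach space of real functions $h=\sum_{j\ne0}h_je^{ij\theta}$ with
$$
\|h\|_\rho=\sum_j|h_j|e^{\rho|j|}<\infty .
$$
Every real analytic $h$ with mean zero lies in some $\mathcal A_\rho$.

Throughout, $\varepsilon=\sqrt\alpha$, and $\zeta\in C^\infty(\bar I)$ is a fixed real function equal to $1$ near $0$ and to $0$ near $\ell$.

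### 2.2 The boundary layer

For $s=0$ the solution of (2.1) is $\mathbf y^\alpha=r\sigma^\alpha\mathbf e_\theta$, where
$$
\partial_t\sigma^\alpha-\alpha\mathcal P\sigma^\alpha=F,\qquad \mathcal P=e^{-2x}(\partial_x^2+2\partial_x), \tag{2.2}
$$
with $\sigma^\alpha(t,0)=0$, $\sigma^\alpha(t,\ell)=\sigma^0(t,\ell)$ and zero initial value. Define
$$
W(t,Y)=\int_0^t\dot g(t')\operatorname{erfc}\frac{Y}{2\sqrt{t-t'}}\,dt',\qquad U=g-W .
$$
Then $W_t=W_{YY}$ and $W(t,0)=g(t)$. The function $W$ is smooth on $[0,T]\times[0,\infty)$ and analytic in $Y>0$, and all its derivatives have Gaussian decay in $Y$. We write $|\sigma|_*=\|\sigma\|_{L^\infty(I)}+\|x\sigma'\|_{L^\infty(I)}$.

**Lemma 2.1.** *Uniformly for $F\in\mathcal F_{g,M}$ and $0<\alpha\le1$, the function $\sigma=\sigma^\alpha$ satisfies*
$$
|\sigma-\sigma^0+W(t,x/\varepsilon)|+|\varepsilon\sigma'-U_Y(t,x/\varepsilon)|\le C\varepsilon,\qquad |\sigma|_*+|\partial_t\sigma|_*\le C, \tag{2.3}
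$$
*and, with norms taken over $(0,T)\times I$,*
$$
\|\sigma-\sigma^0\|_{L^2}+\|x(\sigma-\sigma^0)'\|_{L^2}+\varepsilon\|\sigma'\|_{L^2}\le C\varepsilon^{1/2}. \tag{2.4}
$$

**Proof.** The function $z=\sigma-\sigma^0+\zeta W(t,x/\varepsilon)$ has zero initial and boundary values. Up to exponentially small terms,
$$
(\partial_t-\alpha\mathcal P)z=\alpha\mathcal P\sigma^0+\zeta\big[(1-e^{-2x})W_{YY}-2\varepsilon e^{-2x}W_Y\big].
$$
The right side and its first two time derivatives are $O(\varepsilon)$. The maximum principle gives $|\partial_t^jz|\le C\varepsilon$ for $j\le2$, and then the equation gives $|(z'+2z)'|\le C/\varepsilon$. The mean of $z'+2z$ over any interval of length $\varepsilon\ell$ is bounded, so $|z'|\le C$. Likewise $|\partial_tz'|\le C$, and (2.3) follows.

The right side is also $O(\varepsilon^{3/2})$ in $L^2$. The energy estimate therefore gives $\varepsilon\|z'\|_{L^2}\le C\varepsilon^{3/2}$, and (2.4) follows. $\square$

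In particular $\mathbf y^\alpha\to\mathbf y^0$ in $L^2(Q)$ and $J^\alpha(\Omega)\to J^0(\Omega)$.

### 2.3 The Rayleigh spectrum

We call $c$, with $\operatorname{Im}c>0$, an **unstable eigenvalue** of a profile $U(Y)$ at wave number $k>0$ if
$$
\big((U-c)^2\xi'\big)'=k^2(U-c)^2\xi \tag{2.5}
$$
has a nonzero solution $\xi\in H_0^1(0,\infty)$. This is Rayleigh's equation for $(U-c)\xi$.

The two long-wave mechanisms in the next proof are classical at the level of formal asymptotics. They are those of Cowley, Hocking and Tutty [4] and of Tollmien (see [5], and [2] for a recent account of long-wave expansions). One of the two always applies.

**Theorem 2.1.** *Let $U$ be real, smooth on $[0,\infty)$ and analytic on $(0,\infty)$. Assume that $U(0)=0$, that $U\to U_\infty$ at infinity with $U-U_\infty\in L^1$, and that $U_\infty U''(0)>0$. Then $U$ has an unstable eigenvalue at every sufficiently small $k>0$.*

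**Proof.** Replacing $(U,c)$ by $(-U,-\bar c)$, we may assume $U_\infty>0$ and $U''(0)>0$. The minimum $u_0\le0$ of $U$ is attained at finitely many points, and $U-u_0$ vanishes to finite order at each. Take $Y_1>0$ to the right of all of them. In this proof $p=(U-c)^2$ and $p_\infty=(U_\infty-c)^2$. Equation (2.5) is the system $\xi'=\eta/p$, $\eta'=k^2p\xi$.

The vector $Z=(\xi,\eta/k)$ solves $Z'=k\mathsf MZ$, where $\mathsf M=\left(\begin{smallmatrix}0&1/p\\p&0\end{smallmatrix}\right)$. The limit $\mathsf M_\infty$ has eigenvalues $\pm1$, and the decaying solution is given by
$$
Z(Y)=e^{-kY}(1,-p_\infty)-k\int_Y^\infty e^{k(Y-X)\mathsf M_\infty}(\mathsf M-\mathsf M_\infty)Z(X)\,dX. \tag{2.6}
$$
For $c$ in a small disc about $u_0$, the matrix $\mathsf M-\mathsf M_\infty$ is bounded in $L^1(Y_1,\infty)$. Iteration gives $e^{kY_1}Z(Y_1)=(1,-p_\infty)+O(k)$. So the decaying solution has $\xi/\eta=-1/(kp_\infty)-E(k,c)$ at $Y_1$, where $E$ is bounded, holomorphic in $c$, and real for real $c$.

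From now on $(\xi,\eta)$ is the solution with $\xi(0)=0$, $\eta(0)=1$. We need a zero in the upper half-plane of
$$
\mathcal D(c)=\frac{\xi(Y_1)}{\eta(Y_1)}+\frac1{kp_\infty}+E(k,c).
$$
With $P(Y)=\int_0^Yp^{-1}$ we have
$$
\xi(Y)=P(Y)+k^2\int_0^Y\big(P(Y)-P(X)\big)(p\xi)(X)\,dX,\qquad \eta(Y)=1+k^2\int_0^Yp\xi . \tag{2.7}
$$

*Case 1: $U'=0$ at some minimum point.* Let $n\ge2$ be the largest order of vanishing of $U-u_0$, and let $q=2-1/n$. Put $c=u_0-k^{1/q}z$, with $z$ in a compact subset of $\mathbb C\setminus(-\infty,0]$. Then $|U-c|$ is comparable to $U-u_0+k^{1/q}$. Rescaling near each minimum point and using dominated convergence, we find
$$
k\int_0^{Y_1}|p|^{-1}\le C,\qquad kP(Y_1)\to a_0z^{-q},\quad a_0>0 .
$$
The first bound gives $\eta=1+O(k)$ on $[0,Y_1]$ and $\xi(Y_1)=P(Y_1)+O(1)$. Hence
$$
k\mathcal D\to a_0z^{-q}+(U_\infty-u_0)^{-2}
$$
locally uniformly. The limit has a zero with $\arg z=-\pi/q\in(-\pi,0)$. Hurwitz's theorem gives a zero of $\mathcal D$ with $\operatorname{Im}c>0$.

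*Case 2: the only minimum point is $0$, and $U'(0)>0$.* Take $Y_1$ so small that $U'\ge U'(0)/2$ on $[0,Y_1]$. Put $a_1=1/U'(0)$ and $a_2=U''(0)/U'(0)^3$, which are both positive. We consider $k\to0$ and $\operatorname{Im}c>0$ with $c/k\to a_1U_\infty^2$. The constants $C$ below are independent of $Y_1$.

Taking $U$ as the variable in $P$ and integrating by parts twice gives
$$
|P(Y)-P(X)|\le\frac C{|U(Y)-c|}+\frac C{|U(X)-c|},\qquad
P(Y_1)=-\frac{a_1}c+a_2\log(-c)+a_3+o(1),
$$
with $a_3$ real. By (2.7), $\sup_{[0,Y_1]}|(U-c)\xi|\le C/k$. Therefore $|\eta(Y_1)-1|\le CkY_1$ and $\xi(Y_1)=P(Y_1)+o(1)$, so that
$$
|\xi(Y_1)/\eta(Y_1)-P(Y_1)|\le CY_1+o(1).
$$
Fix $Y_1$ with $CY_1\le a_2$. We also have $E(k,c)=E(k,0)+o(1)$ and
$$
\log(-c)=\log(ka_1U_\infty^2)-i\pi+o(1),\qquad \frac1{kp_\infty}=\frac1{kU_\infty^2}+\frac{2a_1}{U_\infty}+o(1).
$$
Thus there are real numbers $R_k$, with $kR_k\to U_\infty^{-2}$, such that
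$$
\big|\mathcal D(c)-(R_k-i\pi a_2-a_1/c)\big|\le a_2+o(1).
$$
On the disc $|a_1/c-R_k+i\pi a_2|\le2a_2$ we have $\operatorname{Im}c>0$, and $c/k\to a_1U_\infty^2$ uniformly. Rouché's theorem gives a zero of $\mathcal D$ there. $\square$

Let $\Sigma(t,k)$ be the set of unstable eigenvalues of $U(t,\cdot)$. Define
$$
\Lambda(g)=\sup\{\operatorname{Im}c:\ c\in\Sigma(t,k),\ 0\le t\le T,\ k>0\},
$$
with $\Lambda(g)=0$ if all these sets are empty.

**Corollary 2.1.** *Each $\Sigma(t,k)$ is countable, and $\Lambda(g)\le\frac12(\max g-\min g)$. If $g$ is monotone, then $\Lambda(g)=0$. Otherwise $\Sigma(t_0,k)\neq\emptyset$ for some $t_0\in(0,T)$ and $k>0$.*

**Proof.** We use the identities of Howard and Rayleigh [5]:
$$
\int_0^\infty(U-c)^2(|\xi'|^2+k^2|\xi|^2)\,dY=0,\qquad \int_0^\infty U_{YY}|\xi|^2\,dY=0 .
$$
By the first, $(\operatorname{Im}c)^2$ is the variance of $U$ for a probability measure. Since $W$ takes values in the range of $g$, the bound on $\Lambda$ follows. By (2.6), $\Sigma(t,k)$ is the zero set of a holomorphic function on the upper half-plane. The bound shows that this function is not identically zero, so $\Sigma(t,k)$ is countable.

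If $g$ is monotone, then $U_{YY}=-W_t$ has one sign. The second identity forces $U(t,\cdot)\equiv0$, and this profile has no unstable eigenvalue.

If $g$ is not monotone, then $g^2$ is not nondecreasing, since $g(0)=0$. So $g\dot g<0$ at some $t_0\in(0,T)$. There $U_\infty=g$ and $U_{YY}(t_0,0)=-\dot g$, and Theorem 2.1 applies. $\square$

**Remark.** Theorem 1.2 of [3] is conditional on the claim that, for an explicit nonzero periodic $g$ with $g(0)=0$, the profile $g(t_0)+W(t_0,\cdot)$ has a nonreal Rayleigh eigenvalue for some $t_0$ and $k$. This profile is $2g(t_0)-U(t_0,\cdot)$. Theorem 2.1, applied at any $t_0>0$ with $g\dot g<0$, proves the claim.

## 3 Convergence of the shape gradient

### 3.1 Piola material derivative

We write $\mathbf y=\mathbf y^\alpha$ and $\sigma=\sigma^\alpha$, for $0\le\alpha\le1$. Let $\mathbf y'$ solve
$$
\partial_t\mathbf y'-\alpha\Delta\mathbf y'+\mathrm D\mathbf y'\,\mathbf y+\mathrm D\mathbf y\,\mathbf y'+\nabla p_1=0,\quad\operatorname{div}\mathbf y'=0,\quad\mathbf y'(0)=0. \tag{3.1}
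$$
For $\alpha>0$ we require $\mathbf y'=-h\,\partial_r\mathbf y$ on $\partial S$ and $\mathbf y'=0$ on $\partial D$. For $\alpha=0$ we require $\mathbf y'\cdot\mathbf e_r=g\,\partial_\theta h$ on $\partial S$ and $\mathbf y'\cdot\mathbf e_r=0$ on $\partial D$. Lemma 3.1 below identifies $\mathbf y'$ with the shape derivative.

For $h=e^{im\theta}$ the solution has the form
$$
\mathbf y'_m=r^{-1}(-im\psi\,\mathbf e_r+\psi'\mathbf e_\theta)e^{im\theta},\qquad \psi=\psi(t,x).
$$
If $\alpha>0$, then $\psi(0)=\psi(\ell)=\psi'(\ell)=0$ and $\psi'(0)=-\sigma'(0)$. If $\alpha=0$, then $\psi(0)=-g$ and $\psi(\ell)=0$.

Put $L=\partial_x^2-m^2$ and
$$
\langle\psi,\chi\rangle=\int_I(\psi'\bar\chi'+m^2\psi\bar\chi),\qquad a(\psi,\chi)=\int_Ie^{-2x}L\psi\,L\bar\chi,
$$
$$
b_\sigma(\psi,\chi)=im\int_I\big[\sigma(\psi'\bar\chi'+m^2\psi\bar\chi)+\sigma'\psi(2\bar\chi-\bar\chi')\big].
$$
Let $H$ be $H^1_0(I)$ with the norm $\|\psi\|=\langle\psi,\psi\rangle^{1/2}$. Up to a factor $\sqrt{2\pi}$, this is the $L^2$ norm of the velocity. The curl of (3.1) is
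$$
(\partial_t+im\sigma)L\psi-im(\sigma''+2\sigma')\psi=\alpha L(e^{-2x}L\psi), \tag{3.2}
$$
and its weak form is
$$
\langle\partial_t\psi,\chi\rangle+\alpha a(\psi,\chi)+b_\sigma(\psi,\chi)=0,\qquad\chi\in H^2_0(I). \tag{3.3}
$$

The boundary value $\psi'(0)$ is of size $1/\varepsilon$. We therefore pass to
$$
\varphi^\alpha=\psi+\zeta\sigma,
$$
which belongs to $H_0^2(I)$ for $\alpha>0$ and to $H$ for $\alpha=0$. It satisfies (3.3) with the right side
$$
\begin{aligned}
\mathcal R^\alpha(\chi)={}&\langle\zeta F,\chi\rangle+im\int_I\sigma^2\big[(\zeta'-\zeta)\bar\chi'+(m^2\zeta-\zeta')\bar\chi\big]\\
&+\alpha\int_Ie^{-2x}\big[2(\zeta'-\zeta)\sigma'+\sigma L\zeta\big]L\bar\chi .
\end{aligned} \tag{3.4}
$$
Indeed, the middle term is $b_\sigma(\zeta\sigma,\chi)$ after one integration by parts. The other two come from $\langle\zeta\partial_t\sigma,\chi\rangle+\alpha a(\zeta\sigma,\chi)$, in which the terms containing $\sigma''$ cancel by (2.2).

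Hardy's inequality gives, for $\psi,\chi\in H$,
$$
|b_\sigma(\psi,\chi)|\le Cm|\sigma|_*\|\psi\|\|\chi\|, \tag{3.5}
$$
and the definition of $b_\sigma$ gives
$$
|\operatorname{Re}b_\sigma(\chi,\chi)|\le m\int_I|\sigma'\chi\chi'|\le\tfrac12\|\sigma'\|_{L^\infty}\|\chi\|^2 . \tag{3.6}
$$
For $\alpha=0$ the equation for $\varphi^0$ is thus a linear ordinary differential equation in $H$, and (3.6) yields $\|\varphi^0\|\le Cm^2$. Integrating (3.2) in time shows that $L\psi$ is as regular as $\psi$. By iteration,
$$
\|\varphi^0\|_{C^j([0,T]\times\bar I)}\le C_jm^{N_j}\quad\text{for every }j. \tag{3.7}
$$

**Lemma 3.1.** *For $0\le\alpha\le1$ the derivative $dJ^\alpha(h)$ exists, is continuous in $h\in C^\infty$, and equals*
$$
\int_Q(\mathbf y-\mathbf y_d)\cdot\mathbf y'-\frac12\int_0^T\!\!\int_{\partial S}|\mathbf y-\mathbf y_d|^2h. \tag{3.8}
$$
*With $d_r=r\int_0^{2\pi}\mathbf y_d\cdot\mathbf e_r\,e^{im\theta}d\theta$ and $d_\theta=r\int_0^{2\pi}\mathbf y_d\cdot\mathbf e_\theta\,e^{im\theta}d\theta$, we have*
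$$
G_m^\alpha=-\int_0^T\!\!\int_I\big[d_\theta(\varphi^\alpha)'-imd_r\varphi^\alpha+\zeta\sigma^\alpha(d_\theta'+imd_r)\big]-\frac12\int_0^T\!\!\int_{\partial S}|\mathbf y_d|^2e^{im\theta}. \tag{3.9}
$$

**Proof.** For $\alpha>0$, (3.8) is the formula of [7] from which (1.1) is derived. The following argument also covers $\alpha=0$.

The field $\mathbf y'$ is smooth and depends continuously on $h$, by parabolic regularity or by (3.7). Let $\mathbf V=r^{-1}\zeta h\,\mathbf e_r$ and $T_s=\mathrm I+s\mathbf V$. The associated Piola transform $\Psi_s$ acts on stream functions by composition with $T_s^{-1}$. Put $\dot{\mathbf y}=\mathbf y'-\partial_s\Psi_s(\mathbf y)|_{s=0}$. Its stream function is that of $\mathbf y'$ plus $\zeta\sigma h$, so it satisfies homogeneous boundary conditions.

The field $\Psi_s(\mathbf y+s\dot{\mathbf y})$ is divergence free and satisfies the initial and boundary conditions in $\Omega_s$ exactly. Its derivative at $s=0$ is $\mathbf y'$. With the pressure $(p+sp_1+s\mathbf V\cdot\nabla p)\circ T_s^{-1}$, it therefore satisfies the momentum equation up to $O(s^2)$. Its Lipschitz norm is bounded as $s\to0$, so the energy estimate shows that it differs from $\mathbf y_s^\alpha$ by $O(s^2)$ in $L^\infty(0,T;L^2)$. Hadamard's formula gives (3.8).

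For $h=e^{im\theta}$, the first term of (3.8) is $-\int_0^T\!\int_I(d_\theta\psi'-imd_r\psi)$. Insert $\psi=\varphi^\alpha-\zeta\sigma$ and integrate by parts. The boundary term $-\int_0^T(d_\theta\sigma)(t,0)\,dt$ cancels the cross term in the second integral of (3.8), and (3.9) follows. $\square$

### 3.2 Bounds for the linearized system

Let $A$ be the nonnegative self-adjoint operator in $H$ defined by the form $a$ on $H_0^2(I)$. It has compact resolvent. Define $B(t)$ by $\langle B(t)\psi,\chi\rangle=b_{\sigma(t)}(\psi,\chi)$, and put
$$
K(t)=m^{-1}(\alpha A+B(t)).
$$
By (2.3) and (3.5), uniformly on $\mathcal F_{g,M}$,
$$
\|B(t)\|\le Cm,\qquad\|K(t)-K(t')\|\le C|t-t'|. \tag{3.10}
$$

We shall use the rescaling
$$
\psi(x)=\varepsilon^{1/2}\vartheta(x/\varepsilon),\qquad\bar\chi(x)=\varepsilon^{1/2}\xi(x/\varepsilon),\qquad k=m\varepsilon,\qquad c=i\bar\lambda, \tag{3.11}
$$
extending functions of $Y$ by zero. Then $\|\chi\|^2=\int(|\xi'|^2+k^2|\xi|^2)\,dY$, $\operatorname{Im}c=\operatorname{Re}\lambda$, and
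$$
\begin{aligned}
\langle\psi,(\lambda+K(t)^*)\chi\rangle={}&i\int\big[(\sigma-c)(\vartheta'\xi'+k^2\vartheta\xi)+\varepsilon\sigma'\vartheta(2\varepsilon\xi-\xi')\big]dY\\
&+\frac1m\int e^{-2\varepsilon Y}(\vartheta''-k^2\vartheta)(\xi''-k^2\xi)\,dY,
\end{aligned} \tag{3.12}
$$
where $\sigma$ and $\sigma'$ are evaluated at $(t,\varepsilon Y)$.

Let $m\to\infty$ with $k$ and $c$ bounded. Suppose that one of $\vartheta,\xi$ is a fixed function in $C_c^\infty(0,\infty)$ and that the other has bounded norm. In the last integral we move the derivatives onto the fixed function. By (2.3), the expression (3.12) then equals $i\mathcal Q_c(\vartheta,\xi)+o(1)$, uniformly in the other function, where
$$
\mathcal Q_c(\vartheta,\xi)=\int_0^\infty\big[(U-c)(\vartheta'\xi'+k^2\vartheta\xi)-U_Y\vartheta\xi'\big]dY. \tag{3.13}
$$
The condition $\mathcal Q_c(\cdot,\xi)=0$ is exactly (2.5).

**Lemma 3.2.** *Fix $t$, $M$ and $\gamma>0$. Let $F_n\in\mathcal F_{g,M}$, $\alpha_n\to0$, $m_n\to\infty$ and $\operatorname{Re}\lambda_n\ge\gamma$. Suppose that $\|\chi_n\|=1$ and $\|(\lambda_n+K_n(t)^*)\chi_n\|\to0$. Then, along a subsequence, $m_n\varepsilon_n\to k\in(0,\infty)$ and $i\bar\lambda_n\to c\in\Sigma(t,k)$.*

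**Proof.** Pair $(\lambda_n+K_n^*)\chi_n$ with $\chi_n$. The imaginary part and (3.10) bound $\operatorname{Im}\lambda_n$. The real part, with (3.6) and (2.3), gives
$$
\gamma\le\operatorname{Re}\lambda_n\le\int_I|\sigma_n'\chi_n\chi_n'|+o(1)\le\|U_Y\xi_n\|_{L^2}+o(1).
$$
Since $k_n\|\xi_n\|_{L^2}\le1$, the numbers $k_n=m_n\varepsilon_n$ are bounded. Since $|\xi_n(Y)|\le\sqrt Y$, so are the $\lambda_n$.

Along a subsequence, $k_n\to k\ge0$, $i\bar\lambda_n\to c$, $\xi_n\to\xi$ locally uniformly, and $\xi_n'\rightharpoonup\xi'$ in $L^2$. Dominated convergence gives $\|U_Y\xi\|_{L^2}\ge\gamma$, so $\xi\ne0$. By (3.12) and (3.13), $\xi$ solves (2.5), and $\xi(0)=0$.

If $k=0$, then $\xi'$ is a multiple of $(U-c)^{-2}$. As $\xi'\in L^2$, this forces $\xi=0$. Hence $k>0$ and $\xi\in H_0^1(0,\infty)$. $\square$

Since $K(t)$ has compact resolvent, a lower bound for $\lambda+K(t)^*$ implies that this operator and its adjoint are invertible, with the corresponding bound.

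**Lemma 3.3.** *Let $\rho>T\Lambda(g)$. The evolution operator $\Phi(t,t')$ of $\partial_t+\alpha A+B(t)$ satisfies*
$$
\|\Phi(t,t')\|\le C\min\{e^{\rho m},e^{C/\varepsilon}\}
$$
*for $0\le t'\le t\le T$, with $C$ independent of $m\geq 1$ and $\alpha\in(0,1]$.*

**Proof.** The energy estimate gives the bound $e^{C/\varepsilon}$ by (3.6), and the bound $e^{Cm}$ by (3.10). It remains to consider large $m$ and small $\alpha$.

Fix $\gamma\in(\Lambda(g),\rho/T)$ and $t_*\in[0,T]$, and write $K=K(t_*)$. By Lemma 3.2, $(\lambda+K)^{-1}$ is bounded on $\operatorname{Re}\lambda\ge\gamma$, uniformly for large $m$ and small $\alpha$.

We apply the usual Gearhart–Prüss argument. Let $w=e^{-\tau K}w_0$ and $w_1=e^{-C_1\tau}w$, with $C_1$ chosen by (3.10) so that $\|w_1\|\le e^{-\tau}\|w_0\|$. Then $(\partial_\tau+K)(w-w_1)=C_1w_1$ with zero initial value. Plancherel's theorem gives
$$
\int_0^\infty e^{-2\gamma\tau}\|w\|^2d\tau\le C\|w_0\|^2 .
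$$
The derivative of the integrand is at most $C$ times the integrand. Hence $\|e^{-\tau K}\|\le C_2e^{\gamma\tau}$.

By (3.10), Duhamel's formula and Gronwall's lemma,
$$
\|\Phi(t,t')\|\le C_2e^{(\gamma+CC_2\delta)m(t-t')}
$$
when $t$ and $t'$ lie within $\delta$ of $t_*$. Choose $\delta$ with $\gamma+CC_2\delta\le\rho/T$, and cover $[0,T]$ by finitely many such intervals. $\square$

### 3.3 The limit of the gradient

**Theorem 3.1.** *Let $F\in\mathcal F_g$, $\mathbf y_d\in C^\infty(\bar Q)^2$ and $\rho>T\Lambda(g)$. Then*
$$
|dJ^\alpha(h)-dJ^0(h)|\le C\alpha^{1/4}\|h\|_\rho\qquad\text{for all }h\in\mathcal A_\rho,\ 0<\alpha\le1. \tag{3.14}
$$
*This applies to every $\rho>\frac T2(\max g-\min g)$, and to every $\rho>0$ if $g$ is monotone. Moreover, $|dJ^\alpha(h)|\le C_he^{C/\sqrt\alpha}$ for every smooth $h$ with mean zero.*

**Proof.** The exponent $N$ may change from line to line. We use a boundary corrector of Kato's type. Let $\varphi^a$ be the product of $\varphi^0$ and a cutoff which vanishes at both ends of $I$, equals $1$ at distance at least $\varepsilon\ell/4$ from them, and has $j$-th derivative $O(\varepsilon^{-j})$. Since $\varphi^0$ vanishes at both ends, $\varphi^a\in H^2_0(I)$. By (3.7),
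$$
\|\varphi^0-\varphi^a\|+\|\partial_t(\varphi^0-\varphi^a)\|+\varepsilon\|L\varphi^a\|_{L^2}\le C\varepsilon^{1/2}m^N,\qquad |(\varphi^a)'|+\frac{|\varphi^a|}x\le Cm^N .
$$
The difference $z=\varphi^\alpha-\varphi^a$ vanishes at $t=0$ and satisfies (3.3) with the right side
$$
(\mathcal R^\alpha-\mathcal R^0)(\chi)+\langle\partial_t(\varphi^0-\varphi^a),\chi\rangle+b_{\sigma^0}(\varphi^0-\varphi^a,\chi)+b_{\sigma^0-\sigma^\alpha}(\varphi^a,\chi)-\alpha a(\varphi^a,\chi).
$$
By (2.4) and (3.4), this is bounded by $\nu(t)(\|\chi\|+\varepsilon\|L\chi\|_{L^2})$, where $\|\nu\|_{L^2(0,T)}\le C\varepsilon^{1/2}m^N$.

Let $z_1$ solve the problem with the same right side and initial value, but without $b_\sigma$ on the left. The energy estimate gives $\|z_1(t)\|\le C\varepsilon^{1/2}m^N$. Also
$$
z(t)=z_1(t)-\int_0^t\Phi(t,t')B(t')z_1(t')\,dt'.
$$
Lemma 3.3, (3.9) and (2.4) now yield
$$
|G_m^\alpha-G_m^0|\le C\alpha^{1/4}m^N\min\{e^{\rho m},e^{C/\sqrt\alpha}\},\qquad|G_m^0|\le Cm^N .
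$$
Applying this with a slightly smaller $\rho$ absorbs $m^N$. Both estimates of the theorem follow by summing the Fourier series of $h$. The admissible values of $\rho$ come from Corollary 2.1. $\square$

## 4 Divergence of the shape gradient for decelerating flow

A subset of a complete metric space is called residual if it contains a countable intersection of dense open sets. In particular it is dense.

**Theorem 4.1.** *Assume that $g$ is not monotone. There are $k>0$ and a residual set of data $(F,\mathbf y_d)\in\mathcal F_g\times C^\infty(\bar Q)^2$ with the following property. Put $\alpha_m=k^2/m^2$. For each such datum there is $c_1>0$ such that*
$$
|G_m^{\alpha_m}|\ge e^{c_1m}\quad\text{for infinitely many }m. \tag{4.1}
$$
*For every $\rho\in(0,c_1)$ there are then $h\in\mathcal A_\rho$ and $c_2>0$ such that*
$$
|dJ^{\alpha_m}(h)|\ge\exp(c_2/\sqrt{\alpha_m})\quad\text{for infinitely many }m. \tag{4.2}
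$$

Throughout this section we fix $t_0\in(0,T)$, $k>0$ and $c_*\in\Sigma(t_0,k)$ by Corollary 2.1, and we take $\alpha=\alpha_m$ with $m$ large. Let $\xi_*$ be the eigenfunction. By uniqueness for (2.5), $\xi_*'(0)\ne0$.

We write $X\lesssim X'$ if $X\le Cm^NX'$ for large $m$, with $C$ and $N$ independent of $m$. Thus $\lesssim$ ignores powers of $m$. For fixed $F$, the maximum principle bounds all time derivatives of $\sigma$, and (2.2) then gives $\|\sigma\|_{C^j}\lesssim1$ for every $j$.

### 4.1 A growing adjoint state

**Lemma 4.1.** *Assume $\|\sigma\|_{C^{j+1}}\lesssim1$. Let $\mathbf w$ be a field of angular mode $m$ which vanishes on $\partial\Omega$ and solves the linearized equations with force $\mathbf q$ on $(t',t'')$. For fixed $\delta>0$,*
$$
\|\mathbf w\|_{H^{j+1}(\Omega\times(t'+\delta,t''))}\lesssim\|\mathbf w\|_{L^2(\Omega\times(t',t''))}+\|\mathbf q\|_{H^j(\Omega\times(t',t''))}.
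$$
*The same holds for the adjoint equations, with time reversed.*

**Proof.** For the Stokes system with solution and force vanishing near the initial time, we have
$$
\|\mathbf w\|_{H^{j+1}}\le C\alpha^{-N}\|\mathbf q\|_{H^j}
$$
in space and time. This follows from the $L^2$ maximal regularity estimate for $\partial_t^i\mathbf w$, $i\le j$, and regularity for the stationary Stokes system [20].

On a single angular mode, the convection terms act as multiplication by a matrix whose $C^j$ norm is $\lesssim1$. We move them into the force and apply the Stokes estimate $j+1$ times, with nested cutoffs in time. $\square$

Write $S_m(F)=\|\mathbf y'_m\|_{L^2(Q)}$. Apply the lemma, with $j=n+2$, to the velocity with stream function $(\psi+\zeta\sigma)e^{im\theta}$, extended by zero to negative times. Its force contains at most three derivatives of $\sigma$. Hence, if $n\ge5$ and $\|\sigma\|_{C^{2n}}\lesssim1$, then
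$$
\|\psi\|_{C^{n+1}}+\|\mathbf y_m'\|_{C^{n+1}(\bar Q)}\lesssim1+S_m(F). \tag{4.3}
$$

The homogeneous adjoint equation is $-\partial_t\chi+mK(t)^*\chi=0$. In terms of $\omega=e^{-2x}L\bar\chi$ it reads
$$
e^{2x}(\partial_t-im\sigma)\omega+\alpha L\omega=2im\sigma'(\bar\chi'-\bar\chi),\qquad\chi(t)\in H_0^2(I). \tag{4.4}
$$
The value $\omega(t,0)$ is the adjoint wall shear.

**Lemma 4.2.** *Given $M$, there are $c_0>0$ and $t_1\in(t_0,T)$ such that, for every $F\in\mathcal F_{g,M}$ and all large $m$, equation (4.4) has a solution on $[t_0,t_1]$ with*
$$
\|\chi\|_{C^j([t_0,t_1]\times\bar I)}\lesssim1\ \text{ for every }j,\qquad\|\chi(t_1)\|_{C^2(\bar I)}\lesssim e^{-6c_0m}, \tag{4.5}
$$
$$
\max_{[t_0,t_1]}|\omega(t,0)|\gtrsim1. \tag{4.6}
$$

**Proof.** Choose $\gamma\in(0,\operatorname{Im}c_*)$ which is not the imaginary part of any point of the countable set $\Sigma(t_0,k)$. Write $K_0=K(t_0)^*$. By Lemma 3.2,
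$$
\|(\lambda+K_0)^{-1}\|\le C\qquad\text{for }\operatorname{Re}\lambda=\gamma, \tag{4.7}
$$
for large $m$, uniformly on $\mathcal F_{g,M}$. Let $\delta>0$ be small, with $t_0+3\delta<T$. In this proof the constants written $C$ are independent of $\delta$, $m$ and $F$, once $m$ is large enough depending on $\delta$ and $F$.

*Construction.* Take $\xi_\delta\in C_c^\infty(0,\infty)$ with $\|\xi_\delta-\xi_*\|_{H^1}\le\delta$. Let $\chi_\delta$ and $\lambda_*$ correspond to $\xi_\delta$ and $c_*$ under (3.11). Since $\mathcal Q_{c_*}(\cdot,\xi_*)=0$, formulas (3.12) and (3.13) give
$$
\|(\lambda_*+K_0)\chi_\delta\|\le C\delta .
$$
Put $\tau=m(t_0-t)$. Define $E(\tau)=K(t)^*-K_0$ for $-3\delta m<\tau<0$, and $E(\tau)=0$ otherwise. By (3.10), $\|E\|\le C\delta$.

Let $\mathcal X$ be the space with norm $\|e^{-\gamma\tau}z\|_{L^2(\mathbb R;H)}$. By (4.7) and the Fourier transform, $\partial_\tau+K_0$ has an inverse on $\mathcal X$ of norm at most $C$. For small $\delta$ the same holds for $\partial_\tau+K_0+E$. As $\operatorname{Re}\lambda_*>\gamma$, we can solve
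$$
(\partial_\tau+K_0+E)z=-\mathbf 1_{\tau<0}\,e^{\lambda_*\tau}(\lambda_*+K_0+E)\chi_\delta,\qquad\|z\|_{\mathcal X}\le C\delta .
$$
Then $\chi=e^{\lambda_*\tau}\chi_\delta+z$ solves the adjoint equation for $t_0<t<t_0+3\delta$, and
$$
\int_{-\infty}^0e^{-2\gamma\tau}\|\chi\|^2d\tau\le C. \tag{4.8}
$$
Set $t_1=t_0+2\delta$ and $c_0=\gamma\delta/6$. Lemma 4.1, applied on $(t_0,t_0+3\delta)$ and on $(t_0+\delta,t_0+3\delta)$, gives (4.5).

*The wall shear.* We show that a solution with negligible wall shear cannot both adhere to the wall and stay close to $\xi_*$.

Suppose that (4.6) fails. Along a subsequence, $\omega(\cdot,0)$ is then uniformly smaller than every negative power of $m$. By interpolation with (4.5), so is $\partial_t\omega(\cdot,0)$. Hence $\omega_1=\omega-\omega(t,0)$ vanishes at $x=0$ and satisfies the differential equation in (4.4) up to an error $o(1)$.

Multiply this equation by $\zeta^2\bar\omega_1$ and take real parts. Since $|\sigma'|\le Cm$, we obtain
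$$
-\frac12\frac d{dt}\|e^x\zeta\omega_1\|_{L^2}^2\le C\alpha\|\omega_1\|_{L^2}^2+\big(Cm^2\|\chi\|+o(1)\big)\|\zeta\omega_1\|_{L^2}.
$$
The energy identity for $\chi$, with (3.10), (4.5) and (4.8), gives $\alpha\int_{t_0}^{t_1}\|\omega\|_{L^2}^2dt\le C$. Also (4.8) gives $m\int_{t_0}^{t_1}\|\chi\|\,dt\le C$. Integrating backwards from $t_1$, where $\omega_1$ is exponentially small, we find
$$
\sup_{[t_0,t_1]}\|\zeta\omega\|_{L^2}\le Cm .
$$
Let $\xi(\tau,Y)$ be the rescaling (3.11) of $\chi$. The last estimate gives $\|\xi''-k^2\xi\|_{L^2(0,1)}\le C$. Therefore $u=\xi-e^{\bar\lambda_*\tau}\xi_*$ satisfies
$$
\|u\|_{L^2(-1,0;H^2(0,1))}\le C,\qquad\|u\|_{L^2(-1,0;H^1(0,1))}\le C\delta .
$$
The no-slip condition gives $u'(\tau,0)=-e^{\bar\lambda_*\tau}\xi_*'(0)$. Integrating the trace inequality $|u'(0)|^2\le C\|u\|_{H^1}\|u\|_{H^2}$ in $\tau$, we get $|\xi_*'(0)|^2\le C\delta$. This is false if $\delta$ was fixed small enough. $\square$

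### 4.2 Growth of the shape derivative

The deformation enters (3.1) only through its product with the wall shear $\sigma'(t,0)$. We now change this shear by an exponentially small amount, in such a way that the accompanying change of the linearized operator has a still smaller effect.

**Lemma 4.3.** *Let $F\in\mathcal F_{g,M}$ and $n\ge5$, and let $c_0$ be as in Lemma 4.2. There are $F_m\in\mathcal F_g$ such that $F_m\to F$ in $C^n$, the corresponding flows satisfy $\|\sigma\|_{C^{2n}}\lesssim1$, and*
$$
S_m(F_m)\ge e^{c_0m}\quad\text{for all large }m.
$$

The point is that $c_0$ does not depend on $n$.

**Proof.** Let $\chi$ and $\omega$ be given by Lemma 4.2. By (4.5) and (4.6), there is an interval of length $\gtrsim1$ on which $\omega(\cdot,0)$ differs from a value of maximal modulus by at most half that modulus. A bump function on this interval gives a real $\beta\in C_c^\infty(t_0,t_1)$ with
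$$
\|\beta\|_{C^{2n}}\lesssim1,\qquad\Big|\int\beta(t)\,\omega(t,0)\,dt\Big|\gtrsim1. \tag{4.9}
$$
Choose a smooth real $\kappa$ on $[0,\infty)$, supported in $[0,1]$, such that $\kappa(Y)=Y$ near $0$ and $\int Y^j\kappa\,dY=0$ for $0\le j<n$. Set
$$
\mu=e^{-2c_0m/n},\qquad\hat\sigma=\mu^{2n+1}\beta(t)e^{-x}\kappa(x/\mu),\qquad\tilde F=F+(\partial_t-\alpha\mathcal P)\hat\sigma .
$$
Then $\|\hat\sigma\|_{C^{2n}}\lesssim\mu$, so $\tilde F\to F$ in $C^n$. Since $\mathcal P(xe^{-x})$ vanishes at $x=0$, we have $\tilde F\in\mathcal F_g$. The data on $\partial D$ are unchanged, so the flow driven by $\tilde F$ at viscosity $\alpha_m$ is exactly $\sigma+\hat\sigma$.

We claim that, for each large $m$, one of $F$ and $\tilde F$ can serve as $F_m$. Otherwise both $S_m(F)$ and $S_m(\tilde F)$ are less than $e^{c_0m}$ along a subsequence. By (4.3), the corresponding functions $\psi$ and $\tilde\psi$ are then $\lesssim e^{c_0m}$ in $C^{n+1}$.

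The difference $\hat\psi=\tilde\psi-\psi$ vanishes for $t\le t_0$. It satisfies (3.3) with right side $-b_{\hat\sigma}(\tilde\psi,\cdot)$, and
$$
\hat\psi(0)=\hat\psi(\ell)=\hat\psi'(\ell)=0,\qquad\hat\psi'(0)=-\mu^{2n}\beta .
$$
Test its equation with $\chi$, and test (4.4) with $\hat\psi$. Using $a(\hat\psi,\chi)=\int_I\hat\psi L\omega-\hat\psi'(0)\omega(0)$, we obtain
$$
\alpha\mu^{2n}\int\beta\,\omega(t,0)\,dt=-\langle\hat\psi,\chi\rangle(t_1)-\int_{t_0}^{t_1}b_{\hat\sigma}(\tilde\psi,\chi)\,dt. \tag{4.10}
$$
By (4.9), the left side has modulus $\gtrsim e^{-4c_0m}$. By (4.5), the first term on the right is $\lesssim e^{-5c_0m}$. For the second, an integration by parts gives
$$
b_{\hat\sigma}(\tilde\psi,\chi)=\int_I\hat\sigma\,\Gamma\,dx,\qquad\Gamma=im\big[\tilde\psi'\bar\chi'+m^2\tilde\psi\bar\chi-\big(\tilde\psi(2\bar\chi-\bar\chi')\big)'\big],
$$
and $\|\Gamma\|_{C^n}\lesssim e^{c_0m}$. We expand $e^{-x}\Gamma$ at $x=0$ and use the vanishing moments of $\kappa$:
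$$
|b_{\hat\sigma}(\tilde\psi,\chi)|\lesssim\mu^{3n+2}e^{c_0m}\le e^{-5c_0m}.
$$
Thus (4.10) gives $e^{-4c_0m}\lesssim e^{-5c_0m}$, which is impossible. $\square$

### 4.3 Growth of the gradient

**Proof of Theorem 4.1.** Fix $M\in\mathbb N$, take $c_0$ from Lemma 4.2, and put $c_1=c_0/3$. For integers $j\ge k$ let
$$
\mathcal O_j=\{(F,\mathbf y_d)\in\mathcal F_{g,M}\times C^\infty(\bar Q)^2:\ |G_m^{\alpha_m}|>e^{c_1m}\text{ for some }m\ge j\}.
$$
For fixed $m$, the number $G_m^{\alpha_m}$ depends continuously on the data, by (3.9) and the energy estimate. Hence $\mathcal O_j$ is open.

To prove density, take $(F,\mathbf y_d)\in\mathcal F_{g,M}\times C^\infty(\bar Q)^2$ and $n\ge5$. Let $F_m$ be given by Lemma 4.3, with shape derivative $\mathbf y_m'$. One of the real and imaginary parts of $\overline{\mathbf y_m'}/S_m(F_m)$, which we call $\mathbf z_m$, satisfies
$$
\Big|\int_Q\mathbf z_m\cdot\mathbf y_m'\Big|\ge\tfrac12S_m(F_m)\ge\tfrac12e^{c_0m}.
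$$
By (4.3), $\|\mathbf z_m\|_{C^n}\lesssim1$. So both $(F_m,\mathbf y_d)$ and $(F_m,\mathbf y_d+e^{-c_0m/2}\mathbf z_m)$ tend to $(F,\mathbf y_d)$ in $C^n$. By (3.8), their values of $G_m^{\alpha_m}$ differ by at least $\frac12e^{c_0m/2}-o(1)$. For large $m$, one of the two therefore lies in $\mathcal O_j$. Since $n$ is arbitrary, $\mathcal O_j$ is dense in $\mathcal F_{g,M}\times C^\infty(\bar Q)^2$.

Thus (4.1) holds on this open set outside a meagre subset. The union of these meagre subsets over $M\in\mathbb N$ is meagre, which proves the first assertion.

Now let (4.1) hold, and let $\rho<\rho'<c_1$. Testing with $\cos m\theta$ and $\sin m\theta$ shows that the functionals $e^{-(\rho'-\rho)m}dJ^{\alpha_m}$ are unbounded in the dual of $\mathcal A_\rho$. By the Banach–Steinhaus theorem they are unbounded at some $h\in\mathcal A_\rho$. This gives (4.2) with $c_2=k(\rho'-\rho)$. $\square$

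Theorems 3.1 and 4.1 together answer our question.

**Corollary 4.1.** *The following are equivalent.*

1. *The slip speed $g$ is monotone on $[0,T]$.*
2. *For every $F\in\mathcal F_g$, every $\mathbf y_d\in C^\infty(\bar Q)^2$ and every real analytic $h$ with mean zero, $dJ^\alpha(h)\to dJ^0(h)$ as $\alpha\to0$.*

*If they fail, then for a residual set of data there is a real analytic $h$ with mean zero such that*
$$
0<\limsup_{\alpha\to0}\sqrt\alpha\,\log|dJ^\alpha(h)|<\infty .
$$

## 5 Conclusion

For flow circulating around a circular body, the state and the cost converge to their inviscid values on every time interval. The shape gradient converges as well in sufficiently analytic directions, and in all analytic directions if the slip never decelerates. After any deceleration it generically grows, along a sequence of viscosities, like the exponential of the square root of the Reynolds number. Convergence of the flow therefore does not by itself justify the use of an inviscid shape gradient.

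These results concern the exact gradient, and we do not claim that they account for the particular computation in [7], whose data are different. We have not treated merely smooth deformations when $g$ is monotone, where viscous instabilities may matter, nor bodies that are not circular.
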